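# TRIM-FL: Gaussian Error Guarantees from One Hadamard Transform for Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

QUIC-FL estimates the mean of $n$ vectors in $\mathbb R^d$ with a Normalized Mean Squared Error (NMSE) of $\chi/n+O(\sqrt{\log d/d}/n)$, where $\chi$ is the error of its quantizer on a normal variable. That guarantee needs a uniform random rotation. The best known fast version uses two randomized Hadamard transforms and has an additive term of $O(d^{-1/2}/n)$. We obtain $\mathit{NMSE}\le\chi/n$, with no additive term, from one transform and $O(\log d)$ exactly sent coordinates. The bound holds for all inputs and for every unbiased scalar or vector quantizer.

## 1 Introduction

In federated learning, a server repeatedly averages model updates held by many clients, and the updates are compressed to save bandwidth. The underlying task is *Distributed Mean Estimation (DME)*: each of $n$ clients sends a short message about its $d$-dimensional vector, and the server estimates the average.

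Many DME methods transform the vectors before quantizing them. With $O(1)$ bits per coordinate, one Randomized Hadamard Transform (RHT) followed by stochastic quantization gives an NMSE of $O(\log d/n)$ [5]. Kashin's representation gives $O(1/n)$ with slower encoding [7]. DRIVE and EDEN [6] have small constants, but their server inverts a separate rotation for each client.

QUIC-FL, by Ben-Basat et al. [1], uses one rotation for all clients and an unbiased quantizer designed for $Z\sim\mathcal N(0,1)$. About a $p$ fraction of the rotated coordinates are sent exactly. For a uniform random rotation, its main theorem [1, Theorem 3.1] gives

$$\mathit{NMSE}\le\frac{\chi}{n}+O\Big(\frac1n\sqrt{\frac{\log d}{d}}\Big),\qquad \chi=\mathbb E\big[(Z-\widehat Z)^2\big].$$

With an RHT in place of the rotation, the bounds of [1] on the error and on the exactly sent fraction both grow about threefold. Improving them was left as future work.

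Two recent papers address this gap. Ben-Basat, Kuszmaul, Mitzenmacher, Portnoy and Vargaftik [2] recover both quantities up to $O(d^{-1/2})$ using two RHTs, and use three RHTs for vector codebooks. DASHQuant [3] uses one RHT and a particular quantizer, with error $(\pi\sqrt3/2+o(1))4^{-b}$ as the bit budget $b$ tends to infinity.

We present TRIM-FL, which trims a few coordinates from each input, applies one RHT, and adds a little noise before quantizing. Its NMSE is at most $\chi/n$. It keeps the $O(d\log d)$ encoding and $O(nd+d\log d)$ decoding times of QUIC-FL. Table 1 compares the guarantees. Its last row shows that the improvement persists when no extra bandwidth is allowed.

| Algorithm | Transform | Bound on $n\cdot\mathit{NMSE}$ | Expected exact values |
|---|---|---|---|
| QUIC-FL [1, Theorem 3.1] | uniform rotation | $\chi+O(\sqrt{\log d/d})$ | about $pd$ |
| QUIC-FL [1, Appendix E] | one RHT | about $3\chi$ | $3.2pd$ |
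| QUIC-FL [2] | two RHTs | $\chi+O(d^{-1/2})$ | $pd+O(\sqrt d)$ |
| **TRIM-FL (new)** | **one RHT** | $\chi$ | $pd+O(\log d)$ |
| **TRIM-FL, rescaled (new)** | **one RHT** | $\chi+O(\log d/d)$ | $pd$ |

*Table 1: Worst-case guarantees for a fixed quantizer of [1].*

We also give a closed-form $b$-bit quantizer that needs no exactly sent coordinates. With one RHT it achieves $n\cdot\mathit{NMSE}\le\frac{\pi\sqrt3}{2}(2^b-1)^{-2}$ for every $b\ge1$.

## 2 Preliminaries

**Notation.** Overlines mark vectors and hats mark estimates. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The threshold $t_p$ is defined by $\Pr[|Z|>t_p]=p$. The dimension $d$ and the block size $K$ are powers of two.

**Problems and Metrics.** Client $c$ holds a nonzero $\overline x_c\in\mathbb R^d$, and

$$\mathit{NMSE}=\frac{\mathbb E\big\|\widehat{\overline x}_{avg}-\frac1n\sum_c\overline x_c\big\|_2^2}{\frac1n\sum_c\|\overline x_c\|_2^2}.$$

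A *$K$-dimensional unbiased quantizer* is a randomized encoder and decoder whose output satisfies $\mathbb E\,Q(\overline z)=\overline z$ for all $\overline z\in\mathbb R^K$. Its *Gaussian error* is $\frac1K\mathbb E\|Q(\overline Z)-\overline Z\|_2^2$ for $\overline Z\sim\mathcal N(0,I_K)$. We assume no regularity beyond measurability. The quantizers of [1] have $K=1$ and send the values outside $[-t_p,t_p]$ exactly.

As in [1], scales and exactly sent coordinates are treated as real numbers. Running times are for a fixed $Q$, with unit cost for a call to $Q$ or a normal sample.

**Randomness.** All parties share a uniform permutation $\Pi$ of the coordinates and independent diagonal matrices $D_0,\dots,D_{K-1}$ of uniform signs. The permutation splits a vector $\overline r$ into segments $\overline r_0,\dots,\overline r_{K-1}$ of length $d/K$. With $W$ the $\pm1$ Walsh–Hadamard matrix of order $d/K$, define the orthogonal map

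$$T(\overline r)=\sqrt{K/d}\,\big(WD_k\overline r_k\big)_{k<K}.$$

It costs at most one RHT and one permutation. For $K=1$ the permutation is unnecessary and $T$ is the usual RHT. The randomness of $Q$, private or shared with the server, is independent across clients and of everything else.

## 3 The TRIM-FL Algorithm

Section 3.1 explains the obstacle. Sections 3.2 and 3.3 introduce two tools, and Section 3.4 combines them. Section 3.5 discusses refinements.

### 3.1 Design Goals

We want a quantizer designed for normal variables to keep its error on every input after one transform. Unmodified QUIC-FL lacks this property.

For example, round stochastically to $\{\pm1,\pm3\}$ and send values outside $[-3,3]$ exactly. The error at $z$ is at most the $2$-periodic extension of $1-z^2$ from $[-1,1]$. Its Fourier series bounds the Gaussian error by $\frac23+\frac4{\pi^2}\sum_{l\ge1}l^{-2}e^{-\pi^2l^2/2}<0.67$.

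Now take the input $(1,1,0,\dots,0)/\sqrt2$, as in [2]. Each transformed and scaled coordinate has magnitude $0$ or $\sqrt2$ with equal probability. The error is $2\sqrt2-2>0.82$ in every dimension $d\ge2$.

### 3.2 Trimming before the transform

The client sends its $m$ largest-magnitude input coordinates exactly and replaces them with zeros. Let $\overline r$ be the remainder and $a=\|\overline r\|_\infty$. Then

$$\|\overline x\|_2^2\ge\|\overline r\|_2^2+ma^2.\tag{1}$$

The remainder may still be far from flat. However, (1) shows that trimming frees $\chi ma^2$ of the error budget. If the transform's departure from normality costs only a multiple of $a^2$, a suitable $m$ pays for it on every input.

A Berry–Esseen estimate is too weak for this purpose, since its cost can be of order $a\|\overline r\|_2$.

### 3.3 Gaussian domination

Adding a little noise gives an estimate of the required order. It bounds the density pointwise, so it applies to all quantizers at once.

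**Lemma 3.1.** *Let $a,L>0$, $|a_i|\le a$ and $\tau^2\ge La^2$. Put*

$$v=\sum_i a_i^2+\tau^2,\qquad B=\max\{\tau^2,\ v-(L+14)a^2\},$$

*and suppose $4v\le a^2e^{\pi^2L/2}$. For independent uniform signs $\epsilon_i$ and an independent $G\sim\mathcal N(0,1)$, the density $f$ of $\sum_i a_i\epsilon_i+\tau G$ satisfies*

$$f(y)\le\frac{1}{\sqrt{2\pi B}}\,e^{-y^2/(2v)}\qquad\text{for all }y\in\mathbb R.$$

The proof is in Appendix A. The hypothesis allows $L=O(\log d)$, so both the noise variance and the gap $v-B$ can be $O(a^2\log d)$.

### 3.4 Putting it all together

Let $Q$ have Gaussian error at most $\chi$, where $\chi>0$. Set

$$L=\max\Big\{4,\ \frac{2}{\pi^2}\ln(8d)\Big\},\qquad m=\Big\lceil K^2L\Big(C_K+\frac1\chi\Big)\Big\rceil,$$

where $C_1=28$ and $C_K=1800$ for $K\ge2$. We have not optimized these constants.

**Algorithm 1: TRIM-FL**

*Client $c$:*

1. Let $\overline u_c$ retain the $\min(m,d)$ largest-magnitude coordinates of $\overline x_c$. Set $\overline r=\overline x_c-\overline u_c$ and $a=\|\overline r\|_\infty$. If $a=0$, send $\overline u_c$ and stop.
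2. Compute $\overline S_k=WD_k\overline r_k$ for each $k<K$.
3. Set $\tau^2=KLa^2$. For each $k$, set
$$v_k=\|\overline r_k\|_2^2+\tau^2,\qquad B_k=\max\{\tau^2,\ v_k-(L+14)a^2\},\qquad\sigma_k^2=2v_k-B_k.$$
4. For each $j<d/K$, form $\overline Y_j=\big((\overline S_k[j]+\tau G_{k,j})/\sigma_k\big)_{k<K}$, where the $G_{k,j}$ are private independent standard normals.
5. Send $\overline u_c$, the scales $\sigma_k$, and the encodings of all $\overline Y_j$ under $Q$.

*Server:*

6. For each client, form $\widehat{\overline S}_c$ with entries $\sigma_k\,Q(\overline Y_j)[k]$. Use zero if the client stopped in line 1.
7. Output $\widehat{\overline x}_{avg}=\frac1n\sum_c\overline u_c+T^{-1}\big(\sqrt{K/d}\cdot\frac1n\sum_c\widehat{\overline S}_c\big)$.

Line 1 takes linear time by selection. Encoding therefore takes $O(d\log d)$ time and decoding takes $O(nd+d\log d)$. Appendix B proves our main result.

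**Theorem 3.2.** *Let $Q$ be any $K$-dimensional unbiased quantizer with Gaussian error at most $\chi$. For every $n$, every $d$ and all inputs, TRIM-FL is unbiased and*

$$\mathit{NMSE}\le\frac{\chi}{n}.$$

*Besides the messages of $Q$, a client sends $K$ scales and at most $m=O(K^2(1+1/\chi)\log d)$ input coordinates with their indices.*

*Suppose further that $K=1$, that $p\le1/16$, and that the values $Q$ sends exactly are those outside $[-t_p,t_p]$. Then:*

*(i) The expected number of such values is at most $pd$.*

*(ii) If $m<pd$, multiply $\sigma_0^2$ by $1-\ln(1-\frac m{pd})$. The expected number of all exactly sent values, including the trimmed ones, is then at most $pd$, and*

$$\mathit{NMSE}\le\Big(1-\frac m{pd}\Big)^{-3/2}\frac\chi n.$$

For a fixed quantizer, the bound in (ii) is $\chi/n+O(\log d/(nd))$.

### 3.5 Optimizations

**Removing the exactly sent coordinates.** Some quantizers need neither trimming nor noise. In the *plain protocol*, client $c$ sends $\|\overline x_c\|_2$ and quantizes each coordinate of $WD_0\overline x_c/\|\overline x_c\|_2$. The server rescales, averages and inverts the transform.

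We use the compander and shifted grid of [3], with an explicit choice of reconstruction values. Let

$$N=2^b-1,\qquad s(z)=N\Phi(z/\sqrt3),\qquad t=s^{-1},\qquad\Psi(\eta)=\frac1{\sqrt{2\pi}}\int_0^\eta e^{u^2/2}du.$$

Given client-specific shared randomness $H\sim\mathcal U(0,1)$, the client sends $X=\lceil s(z)-H\rceil\in\{0,\dots,N\}$. The server outputs

$$Q_b(z)=\sum_{j=0}^{N-1}t'(j+H)\big(\mathbf 1[j<X]-\mathbf 1[j+H<N/2]\big)+\Delta(H),$$

where

$$\Delta(h)=\sqrt3\int_0^\infty\frac{\sin2\pi h}{\cosh(2\pi N\Psi(\eta))+\cos2\pi h}\,d\eta.$$

One $H$ can serve all coordinates of a client, so the server evaluates only $2^b$ values per client.

**Theorem 3.3.** *For every $b\ge1$ and $z\in\mathbb R$,*

$$\mathbb E\,Q_b(z)=z,\qquad\mathbb E\big[(Q_b(z)-z)^2\big]\le\frac{\pi\,e^{z^2/3}}{2(2^b-1)^2}.$$

*For all inputs, the plain protocol with $Q_b$ satisfies*

$$\mathit{NMSE}\le\frac{\pi\sqrt3}{2n(2^b-1)^2}.$$

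For one bit we can do better. Let $\Lambda=\int_{\mathbb R}\sqrt{\Phi(1-\Phi)}$. Jiang, Gao and Cai [4, Theorem 1] show that the least Gaussian error of an unbiased one-bit quantizer is $\Lambda^2-1\approx1.6074$, and give a quantizer attaining it. We show that one RHT preserves this error.

**Theorem 3.4.** *For all inputs, the plain protocol with the one-bit quantizer of [4] satisfies $\mathit{NMSE}\le(\Lambda^2-1)/n$.*

Both theorems are proved in Appendix C.

**Lowering the leading constant.** Theorem 3.2 lets us replace the scalar quantizer with a vector quantizer and still invert only one transform. Appendix D applies it to a classical gain–shape code. For every $b\ge1$ and $\varepsilon>0$, some fixed $K$ gives $n\cdot\mathit{NMSE}\le\frac1{4^b-1}+\varepsilon$ using $bd$ bits and $O(\log d)$ additional values. The hidden constant in the running time is exponential in $bK$.

**Shorter transforms.** Since Theorem 3.2 has no additive term, we may apply it separately to chunks of any power-of-two length $d_0\le d$. The NMSE remains at most $\chi/n$. Encoding then takes $O(d\log d_0)$ time, with $O(\log d_0/d_0)$ additional values per coordinate.

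## 4 Evaluation

Our comparison is analytic, and we report no experiments. Table 2 evaluates the bounds for the quantizers of [1] with $p=2^{-9}$, using the rounded Gaussian errors listed in [2]. For $d\le2^{25}$ we have $L=4$, so $m$ does not depend on $d$ in this range.

| | $b=1$ | $b=2$ | $b=3$ | $b=4$ |
|---|---|---|---|---|
| QUIC-FL with one RHT [1] | 4.831 | 0.692 | 0.131 | 0.0272 |
| TRIM-FL with the same quantizers | 1.520 | 0.223 | 0.044 | 0.0098 |
| Plain protocol, no exact coordinates | 1.608 | 0.303 | 0.0556 | 0.0121 |

*Table 2: Worst-case bounds on $n\cdot\mathit{NMSE}$ with one RHT.*

The corresponding values of $m$ are about $115$, $130$, $203$ and $521$. For comparison, $pd=65{,}536$ at $d=2^{25}$.

## 5 Related Works

**Hadamard transforms.** The closest results are [2] and [3]. Unlike [2], we modify the client's algorithm. Their three-RHT theorem concerns fixed bounded codebooks, whereas ours concerns unbiased quantizers. Theorem 3.3 gives a bound at every $b$ with the asymptotic constant of [3], and its final subgaussian step is theirs. Permuted block-Hadamard transforms are already used in practice, for example in [16].

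**Sending large coordinates exactly.** This operation is standard. It appears after the rotation in [1], in combinations of Top-$k$ with unbiased compressors [8], and in model quantization [9]. Our contribution is that $O(\log d)$ such coordinates pay for the entire gap between one RHT and a normal source.

**Density bounds.** Shifting the Fourier contour to obtain pointwise Gaussian bounds is a technique from central limit theorems for Rényi divergence [10]. A pointwise comparison for Gaussian-smoothed Rademacher sums appears in Zhilova [11, Lemma 2.6]. Our reduction to equal coefficients follows Haagerup and Ball [12]. The replacement argument for Theorem 3.4 is Eaton's [13].

**Other routes to small constants.** EDEN [6] has a smaller constant than the scalar quantizers considered here, at the cost of one inverse rotation per client. Entropy-coded dithered lattice quantization [15] also achieves smaller constants, using variable-length messages. The constant $1/(4^b-1)$ is not new, and appears in the lower bound of [7].

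## A Analysis of the Gaussian domination technique

*Proof of Lemma 3.1.*

**Step 1: one factor.** We claim that for real $x,w$,

$$|\cosh(x+\mathrm iw)|\le e^{x^2/2}(1+2\sin^2w)^{-1/4}.\tag{2}$$

We have $|\cosh(x+\mathrm iw)|^2=\cosh^2x-\sin^2w$. By the AM–GM inequality,

$$(\cosh^2x-\sin^2w)^2(1+2\sin^2w)\le\Big(\frac{2+\cosh2x}{3}\Big)^3.$$

Also $(2+\cosh2x)/3\le e^{2x^2/3}$, by comparing Taylor coefficients and using $3^{j-1}\le(2j-1)!!$. This proves (2).

**Step 2: inversion.** The moment generating function of $f$ is $M(\zeta)=e^{\tau^2\zeta^2/2}\prod_i\cosh(a_i\zeta)$. Fourier inversion of $e^{\lambda y}f(y)$ and (2) give

$$e^{\lambda y}f(y)\le\frac1{2\pi}\int_{\mathbb R}|M(\lambda+\mathrm iu)|\,du\le\frac{e^{v\lambda^2/2}}{2\pi}J,$$

where

$$J=\int_{\mathbb R}e^{-\tau^2u^2/2}\prod_i(1+2\sin^2a_iu)^{-1/4}du.$$

Taking $\lambda=y/v$, it suffices to prove $2\pi/J^2\ge B$. Dropping the product gives $2\pi/J^2\ge\tau^2$. With $V=v-La^2$, it remains to show $2\pi/J^2\ge V-14a^2$. We may assume $V>14a^2$.

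**Step 3: equal coefficients.** Discard zero coefficients, and append finitely many coefficients in $(0,a]$ whose squares sum to $\tau^2-La^2$. The extended list has $\sum_i a_i^2=V$. Since $e^{-\alpha^2u^2/2}\le(1+2\sin^2\alpha u)^{-1/4}$ for every $\alpha$,

$$J\le\int_{\mathbb R}e^{-La^2u^2/2}\prod_i(1+2\sin^2a_iu)^{-1/4}du,$$

with the product now over the extended list.

Apply Hölder's inequality with exponents $V/a_i^2$ and measure $e^{-La^2u^2/2}du$. For some $\alpha\in(0,a]$ and $\gamma=V/(4\alpha^2)$,

$$J\le\int_{\mathbb R}\frac{e^{-La^2u^2/2}\,du}{(1+2\sin^2\alpha u)^{\gamma}}\le\frac1\alpha\int_{\mathbb R}\frac{e^{-Lw^2/2}\,dw}{(1+2\sin^2w)^{\gamma}}.$$

Put $q=e^{-\pi^2L/2}$. The periodic function $\sum_{j\in\mathbb Z}e^{-L(w+j\pi)^2/2}$ has positive Fourier coefficients, so it is largest at $w=0$. Its value there is $\sum_jq^{j^2}\le\frac{1+q}{1-q}$. Hence

$$J\le\frac{1+q}{1-q}\cdot\frac1\alpha\int_{-\pi/2}^{\pi/2}(1+2\sin^2w)^{-\gamma}dw.\tag{3}$$

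**Step 4: one period.** Substitute $r=w/\sqrt{1+2w^2}$. For $|w|\le\pi/2$ we have $\sin^2w\ge w^2/(1+w^2)$. Together with $\ln(1+x)\ge2x/(2+x)$ for $x\ge0$, this gives $\ln(1+2\sin^2w)\ge2r^2$.

On this range $2r^2\le\pi^2/(2+\pi^2)<5/6$. By convexity, $-\ln(1-x)\le\frac{13}6x$ on $[0,5/6]$. Therefore

$$\frac{dw}{dr}=(1-2r^2)^{-3/2}\le e^{13r^2/2}.$$

Since $2\gamma>7$, the integral in (3) is at most $\sqrt{\pi/(2\gamma-13/2)}$. It follows that

$$\frac{2\pi}{J^2}\ge\Big(\frac{1-q}{1+q}\Big)^2(V-13\alpha^2)\ge(1-4q)(V-13a^2)\ge V-14a^2.$$

The last step uses $4qV\le4qv\le a^2$. ∎

## B TRIM-FL's NMSE Proof

Let $\widehat{\overline x}_c=\overline u_c+T^{-1}(\sqrt{K/d}\,\widehat{\overline S}_c)$. We first bound the error of one client, dropping the index $c$.

**Lemma B.1.** $\mathbb E\|\widehat{\overline x}-\overline x\|_2^2\le\chi\|\overline x\|_2^2$.

*Proof.* If $a=0$ there is no error. Otherwise $KL\le m<d$, so $v_k\le(d+KL)a^2\le2da^2$. The choice of $L$ then gives $4v_k\le a^2e^{\pi^2L/2}$.

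Define

$$A=\|\overline r\|_2^2,\qquad\delta_k=\frac{v_k-B_k}{B_k},\qquad\rho_k=\frac{\sigma_k}{\sqrt{B_k}}=\sqrt{1+2\delta_k},\qquad P=\prod_k\rho_k.$$

Since $L\ge4$ and $B_k\ge KLa^2$,

$$0\le v_k-B_k\le4.5La^2,\qquad0\le\delta_k\le4.5/K.\tag{4}$$

Condition on $\Pi$ and fix $j$. The $K$ entries of $\overline Y_j$ are independent, because they use different signs and different noise. Each $\overline S_k[j]$ is a Rademacher sum whose coefficients are the entries of $\overline r_k$. By Lemma 3.1 and $\sigma_k^2\ge v_k$, the density of $\overline Y_j[k]$ is at most

$$\frac{\rho_k}{\sqrt{2\pi}}\exp\Big(-\frac{\sigma_k^2z^2}{2v_k}\Big)\le\rho_k\varphi(z).\tag{5}$$

So the density of $\overline Y_j$ is at most $P$ times that of $\overline Z\sim\mathcal N(0,I_K)$.

Let $\chi_k=\mathbb E[(Q(\overline Z)[k]-\overline Z[k])^2]$, so that $\sum_k\chi_k\le K\chi$. The error in entry $(k,j)$ is

$$\sigma_kQ(\overline Y_j)[k]-\overline S_k[j]=\sigma_k\big(Q(\overline Y_j)[k]-\overline Y_j[k]\big)+\tau G_{k,j}.$$

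The two terms are uncorrelated because $Q$ is unbiased. Given $\Pi$, the second moment is therefore at most $\sigma_k^2P\chi_k+\tau^2$.

The segment norms are exchangeable, so $\mathbb E[\sigma_k^2P]$ does not depend on $k$. By the orthogonality of $T$,

$$\mathbb E\|\widehat{\overline x}-\overline x\|_2^2\le K^2La^2+\chi\,\mathbb E\Big[P\sum_k\sigma_k^2\Big].\tag{6}$$

We next show that

$$\mathbb E\Big[P\sum_k\sigma_k^2\Big]\le A+C_KK^2La^2.\tag{7}$$

*Case $K=1$.* By convexity, $(1+2\delta)^{3/2}\le1+7\delta$ on $[0,4.5]$. Using (4),

$$\rho_0\sigma_0^2=B_0(1+2\delta_0)^{3/2}\le v_0+6(v_0-B_0)\le A+28La^2.$$

*Case $K\ge2$.* Let $A_k=\|\overline r_k\|_2^2$, whose mean is $A/K$. The indicators that distinct coordinates fall in segment $k$ are negatively correlated. Hence

$$\operatorname{Var}A_k\le\frac1K\sum_i\overline r[i]^4\le\frac{a^2A}K.$$

Chebyshev's inequality gives $\Pr[A_k<A/(2K)]\le4Ka^2/A$. Since $v_k=A_k+\tau^2$,

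$$\mathbb E\Big[\frac A{v_k}\Big]\le2K+\frac A{\tau^2}\cdot\frac{4Ka^2}A\le3K.$$

By (4), $v_k\le5.5B_k$, and so $\delta_k\le25La^2/v_k$. Also $e^x\le1+20x$ on $[0,4.5]$, which gives

$$P\le e^{\sum_k\delta_k}\le1+20\sum_k\delta_k\le91.$$

Combining these bounds, $A\,\mathbb E[P]\le A+1500K^2La^2$. Finally,

$$\sum_k\sigma_k^2\le A+K^2La^2+4.5KLa^2\le A+3.25K^2La^2.$$

Since $1500+91\cdot3.25<1800$, inequality (7) follows.

By (6), (7), the choice of $m$ and (1),

$$\mathbb E\|\widehat{\overline x}-\overline x\|_2^2\le\chi\Big(A+K^2L\Big(C_K+\frac1\chi\Big)a^2\Big)\le\chi(A+ma^2)\le\chi\|\overline x\|_2^2.\qquad∎$$

*Proof of Theorem 3.2.* Condition on $T$. The noise has mean zero and $Q$ is unbiased, so the errors $\widehat{\overline x}_c-\overline x_c$ are independent with mean zero. The estimate is thus unbiased, and Lemma B.1 gives

$$\mathbb E\Big\|\widehat{\overline x}_{avg}-\frac1n\sum_c\overline x_c\Big\|_2^2=\frac1{n^2}\sum_c\mathbb E\|\widehat{\overline x}_c-\overline x_c\|_2^2\le\frac\chi{n^2}\sum_c\|\overline x_c\|_2^2.$$

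This is the NMSE bound.

For (i), let $\beta=(v_0-B_0)/v_0$, which lies in $[0,9/11]$ by (4). Then $\sigma_0^2/v_0=1+\beta$, and convexity gives

$$\ln\rho_0^2=\ln\frac{1+\beta}{1-\beta}\le\frac{11\ln10}9\,\beta\le3\beta.$$

The left side of (5) equals $\rho_0e^{-\beta z^2/2}\varphi(z)$, which is at most $\varphi(z)$ when $z^2\ge3$. As $p\le1/16$ implies $t_p>\sqrt3$, each coordinate leaves $[-t_p,t_p]$ with probability at most $p$.

For (ii), let $\kappa=-\ln(1-\frac m{pd})$. After multiplying $\sigma_0^2$ by $1+\kappa$, the density is at most

$$\sqrt{1+\kappa}\;e^{-\kappa z^2/2}\cdot\rho_0e^{-\beta z^2/2}\varphi(z).$$

For $z^2\ge3$ this is at most $e^{-\kappa}\varphi(z)$. The expected number of exactly sent values is therefore at most $m+e^{-\kappa}pd=pd$.

For all $z$, the density is at most $\sqrt{1+\kappa}\,\rho_0\varphi(z)$. Accounting for the larger scale, the second term of (6) grows by a factor of at most $(1+\kappa)^{3/2}\le e^{3\kappa/2}=(1-\frac m{pd})^{-3/2}$. ∎

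## C Performance without exactly sent coordinates

In the plain protocol, each quantized value is distributed as $S=\sum_ia_i\epsilon_i$ with $\sum_ia_i^2=1$. As in Appendix B, a bound on $\mathbb E[(Q(S)-S)^2]$ for all such $S$ is a bound on $n\cdot\mathit{NMSE}$.

### C.1 The closed-form quantizer

Extend $\Phi$ and $\varphi$ to entire functions, so that $\Phi(\mathrm i\eta)=\frac12+\mathrm i\Psi(\eta)$. For $\omega>0$, let

$$c_\omega=\int_0^{\mathrm i\infty}e^{\mathrm i\omega\Phi(\zeta)}d\zeta=\mathrm ie^{\mathrm i\omega/2}\int_0^\infty e^{-\omega\Psi(\eta)}d\eta.$$

**Lemma C.1.** *For every real $z$,*

$$\Big|\int_0^ze^{\mathrm i\omega\Phi(x)}dx-c_\omega\Big|\le\frac1{\omega\varphi(z)}.$$

*Proof.* Suppose $z>0$. We follow the path of steepest descent. Let $\zeta(u)=\xi(u)+\mathrm i\eta(u)$ solve

$$\xi'=-\sin\theta,\qquad\eta'=\cos\theta,\qquad\theta=\xi\eta,\qquad\zeta(0)=z.$$

The vector field is smooth with unit length, so the solution exists for all $u\ge0$. The imaginary axis is a trajectory, so $\xi$ stays positive.

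The derivative $\theta'=\xi\cos\theta-\eta\sin\theta$ is positive when $\theta=0$ and negative when $\theta=\pi/2$. Thus $\theta$ stays in $[0,\pi/2)$. It follows that $\xi$ is nonincreasing, $\eta$ is nondecreasing, and $\eta'-\xi'\ge1$. Hence $\eta\to\infty$ and $\xi<\pi/(2\eta)\to0$.

Since $\varphi(\zeta)=|\varphi(\zeta)|e^{-\mathrm i\theta}$ and $\zeta'=\mathrm ie^{\mathrm i\theta}$,

$$\frac d{du}\Phi(\zeta)=\mathrm i|\varphi(\zeta)|,\qquad|\varphi(\zeta)|=\frac{e^{(\eta^2-\xi^2)/2}}{\sqrt{2\pi}}\ge\varphi(z).$$

So $\operatorname{Im}\Phi(\zeta(u))\ge u\varphi(z)$. The integral of $e^{\mathrm i\omega\Phi}$ along the path therefore has modulus at most $1/(\omega\varphi(z))$.

Close the contour with the horizontal segment between $\mathrm i\eta$ and $\xi+\mathrm i\eta$. On this segment,

$$\partial_x\operatorname{Im}\Phi(x+\mathrm i\eta)=-|\varphi(x+\mathrm i\eta)|\sin(x\eta)\le0.$$

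Thus $\operatorname{Im}\Phi\ge\operatorname{Im}\Phi(\zeta)\ge0$ there, and the segment contributes at most $\xi\to0$. Cauchy's theorem proves the claim for $z>0$.

For $z<0$, reflect the path in the imaginary axis, which preserves $\operatorname{Im}\Phi$. The case $z=0$ follows by continuity. ∎

*Proof of Theorem 3.3.* Fix $z$ and write $Q_b(z)=F(H)+\Delta(H)$, where

$$F(h)=\sum_{j=0}^{N-1}t'(j+h)\big(\mathbf 1[j+h<s(z)]-\mathbf 1[j+h<N/2]\big).$$

Only grid points between $N/2$ and $s(z)$ contribute, so $F$ is bounded. For an integer $l\ge0$ and $\omega=2\pi lN$,

$$\int_0^1F(h)e^{2\pi\mathrm ilh}dh=\int_{N/2}^{s(z)}t'(u)e^{2\pi\mathrm ilu}du=\sqrt3\int_0^{z/\sqrt3}e^{\mathrm i\omega\Phi(x)}dx.$$

In particular, $F$ has mean $z$.

For $\Delta$, we use $\Psi(\eta)\ge\eta/\sqrt{2\pi}$ and the standard formulas

$$\int_0^\infty\frac{|\sin x|\,dy}{\cosh y+\cos x}\le\pi,\qquad\frac{\sin x}{\cosh y+\cos x}=-2\sum_{l\ge1}(-1)^le^{-ly}\sin lx\quad(y>0).$$

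The first shows that $\Delta$ is bounded and justifies Fubini's theorem. The second shows that $\Delta$ has mean zero and that, for $l\ge1$,

$$\int_0^1\Delta(h)e^{2\pi\mathrm ilh}dh=-\sqrt3\,\mathrm i(-1)^l\int_0^\infty e^{-\omega\Psi(\eta)}d\eta=-\sqrt3\,c_\omega.$$

Here $e^{\mathrm i\omega/2}=(-1)^l$ because $N$ is odd.

Thus $Q_b$ is unbiased. By Parseval's identity and Lemma C.1,

$$\mathbb E\big[(Q_b(z)-z)^2\big]\le2\sum_{l\ge1}\frac3{(2\pi lN)^2\varphi(z/\sqrt3)^2}=\frac{\pi e^{z^2/3}}{2N^2}.$$

Finally, $\mathbb Ee^{\lambda S}\le e^{\lambda^2/2}$ for all $\lambda$. For an independent $G\sim\mathcal N(0,1)$,

$$\mathbb Ee^{S^2/3}=\mathbb Ee^{\sqrt{2/3}\,GS}\le\mathbb Ee^{G^2/3}=\sqrt3.\qquad∎$$

### C.2 The optimal one-bit quantizer

*Proof of Theorem 3.4.* Let $w=\sqrt{\Phi(1-\Phi)}$. The quantizer of [4] draws a shared threshold $R$ with density $w/\Lambda$ and outputs

$$Q(z)=\frac{\Lambda}{w(R)}\big(\mathbf 1[z\ge R]-1+\Phi(R)\big).$$

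It is unbiased, and $\psi(z)=\mathbb E[Q(z)^2]$ satisfies $\mathbb E\psi(Z)=\Lambda^2$ [4, Theorem 1]. Direct computation gives

$$\psi(z)=\Lambda\int_{-\infty}^z\frac{\Phi^2}w+\Lambda\int_z^\infty\frac{(1-\Phi)^2}w,\qquad\psi''=\frac{\Lambda\varphi}{2w^3}.$$

Let $\nu=\varphi/(1-\Phi)$, so that $\nu'(z)=\nu(z)(\nu(z)-z)$. Then

$$(\ln\psi'')''(z)=-1+\tfrac32\big(\nu'(z)+\nu'(-z)\big).$$

Sampford [14] proved that $\nu'$ is positive and increasing on $\mathbb R$. For $|z|\le1$, the sum in parentheses is therefore at least $\nu'(0)+\nu'(-1)>0.63+0.36$. For $|z|\ge1$, it is at least $\nu'(1)>0.79$. Both bounds exceed $2/3$, so $\psi''$ is log-convex and hence convex.

For each $x$, the derivative of $u\mapsto\psi(x+\sqrt u)+\psi(x-\sqrt u)$ is the average of $\psi''$ over $[x-\sqrt u,x+\sqrt u]$. This average is nondecreasing in $u$, so the function is convex. By Jensen's inequality,

$$\mathbb E\psi(x+a_i\epsilon_i)\le\mathbb E\psi(x+a_iG).$$

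Replacing the signs with independent normals one at a time gives $\mathbb E\psi(S)\le\Lambda^2$. Hence $\mathbb E[(Q(S)-S)^2]=\mathbb E\psi(S)-1\le\Lambda^2-1$. ∎

## D TRIM-FL with a gain–shape quantizer

We make the classical gain–shape code [17] unbiased, using $bK$ bits per block.

**Shape.** For fixed $0<s<1$, the cap of unit vectors in $\mathbb R^K$ having inner product at least $s$ with a given unit vector has measure $(1-s^2)^{K/2+o(K)}$. Random selection therefore gives codebooks $\mathcal C_K$ of $2^{bK-1}$ unit vectors with

$$\liminf_{K\to\infty}\mu_K\ge\sqrt{1-4^{-b}},\qquad\mu_K=\mathbb E\max_{\overline y\in\mathcal C_K}\langle\overline y,\overline\Theta\rangle,$$

where $\overline\Theta$ is uniform on the sphere. Apply a uniform $K\times K$ orthogonal matrix to the codebook, using client-specific shared randomness. On input $\overline z$, send the index of the codeword $\overline V$ maximizing $\langle\overline V,\overline z\rangle$. By symmetry, $\|\overline z\|_2\,\mathbb E\overline V=\mu_K\overline z$.

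**Gain.** Use the remaining bit, with independent randomness, to send $\Gamma=\sqrt K+Q_1(\|\overline z\|_2-\sqrt K)$. Then $\mathbb E\Gamma=\|\overline z\|_2$, so $Q(\overline z)=\Gamma\overline V/\mu_K$ is unbiased.

**Error.** For $\overline Z\sim\mathcal N(0,I_K)$, Gaussian concentration gives

$$\Pr\big[\,|\|\overline Z\|_2-\sqrt K|>u+1\big]\le2e^{-u^2/2}.$$

The pointwise bound of Theorem 3.3 then yields $\mathbb E\Gamma^2=K+O(1)$. The Gaussian error of $Q$ is therefore

$$\frac{1+O(1/K)}{\mu_K^2}-1\le\frac1{4^b-1}+\varepsilon$$

for all sufficiently large $K$. Theorem 3.2 now gives the bound stated in Section 3.5. ∎
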